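# The bias of low-rank projection on an arbitrary sampling pattern

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank projection of a subsampled matrix $M$ is known to estimate $W\circ M$, where $W$ is the best rank-1 approximation of the sampling pattern, provided that the second singular value of the pattern is very small. We ask what it estimates otherwise. For a fixed pattern and a bounded matrix whose rows and columns are in random order, we show that the singular values of the zero-padded matrix are close to the pairwise products of those of the pattern and those of $M$. As a result, projection multiplies each singular component of $M$ by its own low-rank approximation of the pattern. This gives a sharp threshold. Dividing by $W$ removes the bias if the condition number of $M$ is below the ratio of the top two singular values of the pattern, and fails at every truncation rank if it is above. Finally, we remove the bias by convex optimization, with no assumption on the condition number, coherence or rank. On every regular pattern with a constant spectral gap, this attains the minimax rates of uniform random sampling up to logarithmic factors.

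## 1. INTRODUCTION

The simplest way to complete a matrix $M$ from its entries on a set $\Omega$ is to fill in zeros, truncate the singular value decomposition, and rescale [2]. Foucart, Needell, Plan and Wootters [1] observed that for a non-uniform pattern the truncation estimates $W\circ M$, where $W$ is the best rank-1 approximation of $\mathbf 1_\Omega$, so that one should divide entry-wise by $W$. Their error bound contains the term $r\lambda\|M\|_\infty$, where $r$ is the rank and $\lambda=\|\mathbf 1_\Omega-W\|$. It is informative only when $\lambda/\|W\|\lesssim 1/r$.

Other spectral guarantees for deterministic patterns [3–8] also need the pattern, possibly after reweighting, to be close to the weights in which the error is measured. These guarantees hold for all matrices at once, so some such condition is unavoidable. However, the simulations in [1] pair a real sampling pattern with a matrix generated independently of it. This suggests a different question: *if the matrix is not aligned with the pattern and $\lambda$ is not small, what is the bias of low-rank projection, and can it be removed?*

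In this work, we answer both parts. We identify the bias (Theorem 2.2), find the threshold at which it stops being a rank-1 weight (Theorem 2.3), and give an estimator that works on both sides of the threshold (Theorem 2.4). For that estimator, $\lambda/\|W\|\le0.99$ suffices at every rank. To our knowledge, these results are new.

We model the lack of alignment by putting the rows and columns of $M$ in random order. This is the average-case design that Pananjady et al. [9] studied for pairwise comparisons. Related work on factor models allows fixed patterns with fully observed blocks [10] or large overlaps between rows [11]; we need neither. Norm bounds for the Hadamard product of a mask with a sample covariance matrix appear in [12, 13], but they do not locate its singular values. Closest to our first step is the work of Bhattacharjee et al. [14] and Swartworth and Woodruff [15] on the eigenvalues of random submatrices. From them we take two ideas: row norms control the leading singular vectors, and the permitted distortion should depend on the size of the singular value.

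### 1.1 Model

Fix $\Omega\subset[d_1]\times[d_2]$ and set $d=d_1+d_2\ge3$. Fix any matrix $M^\circ\in\mathbb R^{d_1\times d_2}$ with $\|M^\circ\|_\infty\le\gamma$, and let

$$M_{ij}=M^\circ_{\pi(i),\pi'(j)},$$

where $\pi,\pi'$ are independent uniform permutations. By conditioning, this covers every random matrix whose law is invariant under row and column permutations. We observe $Y_\Omega=\mathbf 1_\Omega\circ(M+Z)$, where $Z$ has independent $N(0,\sigma^2)$ entries and $\circ$ is the entry-wise product.

We normalize the singular value decomposition of $M$ as

$$M=\sum_l M_l,\qquad M_l=s_lu_lv_l^T,\qquad \|u_l\|_2^2=d_1,\quad\|v_l\|_2^2=d_2,$$

where $u_l,v_l$ are the permuted copies of fixed singular vectors $u_l^\circ,v_l^\circ$ of $M^\circ$. The numbers $\gamma\ge s_1\ge s_2\ge\cdots$ are not random.

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the operator, nuclear and Frobenius norms, and $\sigma_k(\cdot)$ for the $k$-th singular value. Lists of singular values are padded with zeros. The max norm is $\|X\|_{\max}=\min_{X=UV^T}\|U\|_{2,\infty}\|V\|_{2,\infty}$, where $\|\cdot\|_{2,\infty}$ is the largest row norm. The letter $C$ denotes absolute constants, and $C_0$ is a fixed, sufficiently large one.

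### 1.2 Computable parameters

Let $\mathbf 1_\Omega=\sum_h\omega_ha_hb_h^T$ be a singular value decomposition, with $\omega_1\ge\omega_2\ge\cdots$. Let $W_k$ be the sum of its first $k$ terms, with $W_0=0$. Set

$$W=W_1,\qquad w=\omega_1,\qquad \lambda=\omega_2,\qquad g=1-\lambda/w .$$

We assume that the bipartite graph with edge set $\Omega$ is connected. By the Perron–Frobenius theorem, $g>0$ and $W$ has positive entries.

Let $\nu^2$ be the largest number of samples in a row or column. Then $w\le\nu^2$, and we assume that $\nu^2\ge\log d$. Our errors are measured in terms of

$$\eta:=(\gamma+\sigma)\,\nu\sqrt{\log d}.$$

## 2. MAIN RESULTS

### 2.1 The spectrum of the zero-padded matrix

Let $p_1\ge p_2\ge\cdots$ be the products $\omega_hs_l$, over all pairs $(h,l)$, in decreasing order.

**Theorem 2.1 (Product law).** *With probability at least $1-1/d$,*

$$|\sigma_k(Y_\Omega)-p_k|\le C\eta\qquad\text{for all }k.$$

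A Hadamard product is always a submatrix of the corresponding Kronecker product. The theorem says that for a random ordering it has nearly the same spectrum, after scaling.

### 2.2 Low-rank projection

Let $\hat M_{(q)}$ be a best rank-$q$ approximation of $Y_\Omega$ in Frobenius norm. Let $q_l$ be the number of indices $h$ with $\omega_hs_l\ge p_q$.

**Theorem 2.2 (Bias of low-rank projection).** *Suppose that $p_q-p_{q+1}\ge C_0\eta$. Then with probability at least $1-1/d$,*

$$\Big\|\hat M_{(q)}-\sum_lW_{q_l}\circ M_l\Big\|_F\le\frac{C\sqrt q\,\eta}{1-p_{q+1}/p_q}.$$

Since $\sum_lq_l=q$, the components of $M$ compete for the available rank. A strong component may take several dimensions and leave none for a weak one.

When $M$ has rank $r$, the estimator of [1] is $\hat M_{debias}=W^{(-1)}\circ\hat M_{(r)}$, where $W^{(-1)}$ is the entry-wise inverse. It corrects for the case $q_1=\dots=q_r=1$.

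**Theorem 2.3 (Threshold for de-biasing).** *Let $M$ have rank $r$ and condition number $\kappa=s_1/s_r$, and set $\varrho=\kappa\lambda/w$. The following hold with probability at least $1-1/d$.*

*(a) If $\varrho<1$ and $(1-\varrho)ws_r\ge C_0\eta$, then*

$$\|W\circ(\hat M_{debias}-M)\|_F\le\frac{C\sqrt r\,\eta}{1-\varrho}.$$

*(b) If $\varrho>1$, then for every $q\ge1$,*

$$\|\hat M_{(q)}-W\circ M\|\ge ws_r-\frac{C\varrho^2\eta}{\varrho-1}.$$

Thus, above the threshold, the error is essentially as large as a whole component of $W\circ M$, and no choice of truncation rank helps.

**Remark 1 (Regular patterns).** Suppose that $\Omega$ is square, with $D$ samples in each row and column. Then $w=D$, $\nu=\sqrt D$, and $\|W\circ H\|_F^2/w^2$ is the mean square of the entries of $H$. Up to constants, [1, Theorem 2.1] and Theorem 2.3(a) bound the mean squared error by

$$r^2\gamma^2\frac{\lambda^2}{w^2}+\sigma^2\frac{r\log d}{D}\qquad\text{and}\qquad\frac{(\gamma+\sigma)^2}{(1-\varrho)^2}\cdot\frac{r\log d}{D},$$

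respectively. The second bound is linear in $r$, and it tends to zero as $D/\log d$ grows even if $\lambda/w$ stays constant.

**Remark 2 (Gaussian factors).** The test matrices in [1] are products of two tall Gaussian factors, so $\kappa$ is close to $1$. For such matrices, the condition $\varrho<1$ asks for only a small spectral gap. Experiments with them are therefore unlikely to reveal the failure in (b).

### 2.3 Convex optimization

We now remove the bias without any condition on $\kappa$. The method lowers a threshold in stages, so that the residual is always nearly flat at the top of its spectrum. Set

$$\theta=g/4,\qquad\tau_t=2^{-t}w\gamma .$$

Let $T$ be the largest $t\ge1$ with $\tau_t\ge C_0\eta/g$, or $T=0$ if there is none. Note that $T\le\log_2\nu$. Starting from $X_0=0$, define

$$X_t:=\arg\min_X\ \frac12\sum_{(i,j)\in\Omega}W_{ij}(X_{ij}-Y_{ij})^2+\tau_t\|W\circ X\|_*+\frac\theta2\|W\circ(X-X_{t-1})\|_F^2 \tag{1}$$

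for $t=1,\dots,T$, and put $\hat M=X_T$. Each program is strongly convex. The ingredients are familiar: a weighted nuclear norm [16], decreasing thresholds [17], and proximal steps [18].

**Theorem 2.4 (De-biasing by convex optimization).** *The following hold with probability at least $1-1/d$.*

*(a) If $\operatorname{rank}(M)\le r$, where $r\geq 1$, then*

$$\|W\circ(\hat M-M)\|_F\le\frac{C\sqrt r\,\eta\,(1+\log\nu)}{g}.$$

*(b) If $\|M\|_{\max}\le\alpha$ and $\gamma\le\alpha$, then*

$$\|W\circ(\hat M-M)\|_F^2\le\frac{C\alpha w\eta}{g}.$$

**Remark 3 (Comparison with uniform sampling).** In the setting of Remark 1, the two mean squared errors are at most constant multiples of

$$\frac{(\gamma+\sigma)^2}{g^2}\cdot\frac{r\log d\,(1+\log D)^2}{D}\qquad\text{and}\qquad\frac{\alpha(\gamma+\sigma)}{g}\sqrt{\frac{\log d}{D}}.$$

For constant $g$ and $\sigma\asymp\gamma$, these are the minimax rates for uniform random sampling [19, 20], up to logarithms. By comparison, the max-norm bound [1, Theorem 2.4] has a term $\alpha^2\lambda/w$ that does not decrease with $D$. We do not claim that our logarithms or powers of $g$ are optimal.

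## 3. EXAMPLES

Let $d_1=d_2=2n$, and observe everything except the bottom right $n\times n$ block. With $\phi=(1+\sqrt5)/2$, the pattern has rank $2$ and

$$w=\phi n,\qquad\lambda=n/\phi,\qquad\nu=\sqrt{2n}.$$

A matrix supported on the missing block is invisible, so no estimator is accurate for every ordering. Accordingly, the bound of [1, Theorem 2.1] is here weaker than that of the zero estimator.

Now put the rows and columns in random order, and let $n\to\infty$ with $\gamma,\sigma,s_1,\dots,s_r$ fixed. By Theorem 2.3, de-biased projection is consistent if $\kappa<\phi^2\approx2.618$ and inconsistent if $\kappa>\phi^2$. In the latter case with $r=2$, Theorem 2.2 gives $\hat M_{(2)}\approx\mathbf 1_\Omega\circ M_1$. The projection spends its second dimension on reproducing the hole and discards $M_2$. The estimator (1) is consistent for every $\kappa$.

Some connectivity is needed even in our model. Suppose that only the two diagonal blocks are observed, and that $M=uv^T$ for independent uniform sign vectors. Negating the second halves of $u$ and $v$ preserves both their law and the data, but it negates every missing entry.

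## 4. PROOFS

"With high probability" means with probability at least $1-d^{-c}$, where $c$ may be any prescribed constant at the price of enlarging $C$. We intersect only polynomially many such events. The constant $C_0$ is chosen last. By [21, Theorem 4.1.1], $\Pr(\|Z_\Omega\|\ge x)\le d\exp(-x^2/(2\sigma^2\nu^2))$. Hence, with high probability,

$$\|Z_\Omega\|\le C\eta. \tag{2}$$

### 4.1 Proof of Theorem 2.1

We consider matrices $K$ with rows indexed by $[d_1]^2$ and columns indexed by $[d_2]^2$. Let $R$ be the $d_1\times d_1^2$ matrix whose $i$-th row is $\sqrt{d_1}\,e_{(i,\pi(i))}^T$, and define $R'$ in the same way from $d_2$ and $\pi'$. Call $K$ *$L$-bounded* if

- its rows have norm at most $L/\sqrt{d_1}$,
- its columns have norm at most $L/\sqrt{d_2}$, and
- its entries have modulus at most $L/\sqrt{d_1d_2\log d}$.

**Lemma 4.1.** *Let $K$ be $L$-bounded. With high probability:*

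*(i) every column of $RK$ has norm at most $CL/\sqrt{d_2}$;*

*(ii) each singular value of $RK$ and of $RKR'^T$ is within $CL\sqrt{\log d}$ of the corresponding singular value of $K$, and the same holds for the Frobenius norms.*

To deduce the theorem, take

$$K=\frac{\mathbf 1_\Omega\otimes M^\circ}{\sqrt{d_1d_2}}=\sum_{h,l}\omega_hs_l\,\frac{a_h\otimes u^\circ_l}{\sqrt{d_1}}\Big(\frac{b_h\otimes v^\circ_l}{\sqrt{d_2}}\Big)^T. \tag{3}$$

This is a singular value decomposition. The matrix $K$ is $\gamma\nu$-bounded because $\nu^2\ge\log d$, and $RKR'^T=\mathbf 1_\Omega\circ M$. Lemma 4.1, the bound (2) and Weyl's inequality prove the theorem.

For later use, note that $R$ and $R'$ map the singular vectors in (3) to $a_h\circ u_l$ and $b_h\circ v_l$.

We prove Lemma 4.1 by handling one permutation at a time.

**Lemma 4.2.** *Let $n\le d$, and let $z_{ik}$, for $i,k\in[n]$, be vectors of norm at most $L$. For a uniform permutation $\pi$ of $[n]$, set*

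$$S=\frac1n\sum_{i,k}z_{ik}z_{ik}^T,\qquad\hat S=\sum_iz_{i\pi(i)}z_{i\pi(i)}^T.$$

*With high probability, every unit vector $x$ satisfies*

$$\big|(x^T\hat Sx)^{1/2}-(x^TSx)^{1/2}\big|\le CL\sqrt{\log d}.$$

*In particular, $\|\hat S-S\|\le CL\sqrt{\log d}\,\big(\|S\|^{1/2}+L\sqrt{\log d}\big)$.*

*Proof of Lemma 4.1.* Apply Lemma 4.2 to the rows of $\sqrt{d_1}K$. Then $S=K^TK$ and $\hat S=(RK)^TRK$, so the Courant–Fischer theorem compares the singular values of $RK$ and $K$. Applying the lemma to the norms of these rows, regarded as vectors in $\mathbb R^1$, compares the Frobenius norms.

Next apply it to the entries of a single column of $\sqrt{d_1}K$, which have modulus at most $L/\sqrt{d_2\log d}$. A union bound over the columns gives (i).

Finally, fix $\pi$ for which these conclusions hold. By (i), the columns of $\sqrt{d_2}RK$ have norm at most $CL$. Apply Lemma 4.2 with $\pi'$ to these columns and to their norms. This compares $RKR'^T$ with $RK$ and proves (ii). □

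*Proof of Lemma 4.2.* We use the Bernstein inequality of Mackey et al. [22, Corollary 10.3]. If $A_{ik}$ are symmetric $N\times N$ matrices with $\sum_{i,k}A_{ik}=0$ and $\|A_{ik}\|\le\beta$, and $v=n^{-1}\|\sum_{i,k}A_{ik}^2\|$, then

$$\Pr\Big(\Big\|\sum_iA_{i\pi(i)}\Big\|\ge\epsilon\Big)\le2N\exp\Big(\frac{-\epsilon^2}{12v+4\sqrt2\,\beta\epsilon}\Big).$$

Restricting to the span of the $z_{ik}$, we may assume that $N\le n^2$.

Let $\delta=C_1L\sqrt{\log d}$ with $C_1$ large, and fix $t\ge\delta$. Put $y_{ik}=(S+t^2I)^{-1/2}z_{ik}$, and let $A_{ik}$ be $y_{ik}y_{ik}^T$ minus the average of these $n^2$ matrices. We may take $\beta=L^2/t^2$. Moreover,

$$\frac1n\sum_{i,k}A_{ik}^2\preceq\frac1n\sum_{i,k}\|y_{ik}\|_2^2\,y_{ik}y_{ik}^T\preceq\beta I .$$

Take $\epsilon=\delta/t\le1$. Except with probability $2n^2d^{-C_1^2/18}$, all unit vectors $x$ satisfy

$$|x^T(\hat S-S)x|\le\frac\delta t\,(x^TSx+t^2).$$

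Impose this for $t=\delta,2\delta,\dots,n\delta$. Given $x$, write $s=(x^TSx)^{1/2}\le L\sqrt n$ and $\hat s=(x^T\hat Sx)^{1/2}$. The smallest $t\ge s$ in our list gives $|\hat s^2-s^2|\le2\delta(s+\delta)$. If $s\ge\delta$, dividing by $s$ gives $|\hat s-s|\le4\delta$. If $s<\delta$, then $\hat s\le\sqrt5\,\delta$, and the same bound holds. □

### 4.2 Proof of Theorem 2.2

The next lemma shows that a splitting of the singular value decomposition of $K$ survives sampling.

**Lemma 4.3.** *Let $K$ be $2\gamma\nu$-bounded, and let $\tau\ge C_0\eta$. Write $K=\mathcal U\Sigma\mathcal V^T+K_2$, where the first term consists of any $q$ terms of a singular value decomposition whose singular values are at least $\tau$. Set*

$$U=R\,\mathcal U,\qquad V=R'\mathcal V,\qquad\varepsilon=C\eta\,(1+\|K_2\|/\tau).$$

*With high probability,*

$$\|U^TU-I\|,\ \|V^TV-I\|\le C\eta/\tau\le1/2, \tag{4}$$

*and there is a decomposition*

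$$RKR'^T+Z_\Omega=U\Sigma V^T+E+\Delta$$

*in which $U^TE=0$, $EV=0$, $\operatorname{rank}\Delta\le2q$, $\|\Delta\|\le\varepsilon$, and $|\sigma_k(E)-\sigma_k(K_2)|\le\varepsilon$ for all $k$.*

Apply the lemma to the top $q$ terms of (3), with $\tau=p_q$. Then $\varepsilon\le C\eta$ and $U\Sigma V^T=\sum_lW_{q_l}\circ M_l$. By (4), $\sigma_q(U\Sigma V^T)\ge p_q-C\eta$, while $\|E\|\le p_{q+1}+C\eta$.

Let $Y'=U\Sigma V^T+E$ and $\delta=(p_q-p_{q+1})/3$. Since $C_0$ is large, each of $Y'$ and $Y_\Omega=Y'+\Delta$ has $q$ singular values above $p_q-\delta$ and all others below $p_{q+1}+\delta$. Let $f$ be the continuous odd function that vanishes on $[0,p_{q+1}+\delta]$, equals the identity on $[p_q-\delta,\infty)$, and is linear in between. Its Lipschitz constant is at most $p_q/\delta$. Applying $f$ to singular values sends $Y_\Omega$ to $\hat M_{(q)}$ and $Y'$ to $U\Sigma V^T$.

Symmetric matrices satisfy $\|f(S)-f(S')\|_F\le\operatorname{Lip}(f)\|S-S'\|_F$, as one sees by using an eigenbasis of $S$ on the left and one of $S'$ on the right. Apply this to the dilations

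$$\bar X:=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$$

of $Y_\Omega$ and $Y'$. We obtain

$$\|\hat M_{(q)}-U\Sigma V^T\|_F\le\frac{p_q}\delta\|\Delta\|_F\le\frac{p_q}\delta\sqrt{2q}\,\varepsilon,$$

which proves the theorem.

*Proof of Lemma 4.3.* Put $L=2\gamma\nu$, so that $\tau\ge L\sqrt{\log d}$. Since $\mathcal U\Sigma=K\mathcal V$, the rows of $\mathcal U\Sigma$ have norm at most $L/\sqrt{d_1}$, and those of $\mathcal U$ at most $L/(\tau\sqrt{d_1})$. The analogous bounds hold for $\mathcal V$. Lemma 4.2, applied to the rows of $\sqrt{d_1}\,\mathcal U$ and of $\sqrt{d_2}\,\mathcal V$, gives (4).

These row bounds also show that the entries of $\mathcal U\Sigma\mathcal V^T$ are at most $L^2/(\tau\sqrt{d_1d_2})$ in modulus. Further,

$$K_2=K(I-\mathcal V\mathcal V^T)=(I-\mathcal U\mathcal U^T)K,$$

so the rows and columns of $K_2$ are no longer than those of $K$. Thus $K_2$ is $2L$-bounded. By Lemma 4.1, the singular values of $F:=RK_2R'^T$ are within $C\eta$ of those of $K_2$.

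Fix $\pi$ for which the conclusions of Lemma 4.1 about $RK_2$ hold. Apply Lemma 4.2 with $\pi'$ to the columns of

$$\sqrt{d_2}\begin{pmatrix}RK_2\\\tau\mathcal V^T\end{pmatrix},$$

which have norm at most $CL$. Since $K_2\mathcal V=0$, the matrix $S$ is block diagonal, and $\|S\|^{1/2}\le C(\tau+\|K_2\|)$. The off-diagonal block of $\hat S$ is $\tau FV$. Therefore

$$\|FV\|\le C\eta\,(1+\|K_2\|/\tau).$$

By symmetry, the same bound holds for $\|U^TF\|$.

Let $\Pi,\Pi'$ be the orthogonal projections onto the ranges of $U,V$. By (4), the last bound also holds for $\|\Pi F\|$ and $\|F\Pi'\|$, up to a factor $\sqrt2$. Set

$$E=(I-\Pi)(F+Z_\Omega)(I-\Pi'),\qquad\Delta=\Pi(F+Z_\Omega)+(I-\Pi)(F+Z_\Omega)\Pi'.$$

The remaining claims follow from (2) and Weyl's inequality. □

### 4.3 Proof of Theorem 2.3

If $\varrho<1$, then $p_r=ws_r$, $p_{r+1}=\lambda s_1$, and $q_1=\dots=q_r=1$ for $q=r$. So (a) is a special case of Theorem 2.2.

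For (b), put $\tau=ws_r$. We may assume that $\tau\ge C_1\eta\varrho^2/(\varrho-1)$ for a large constant $C_1\ge C_0$, since otherwise the claim is trivial. Apply Lemma 4.3 to the $r$ terms of (3) with $h=1$. Then $U\Sigma V^T=W\circ M$ and $\|K_2\|=\varrho\tau$, and

$$\varepsilon\le C\varrho\eta\le\frac{(\varrho-1)\tau}{4\varrho}.$$

Set $\mu_1=\sigma_r(W\circ M)$ and $\mu_2=\|E\|$. Then $|\mu_1-\tau|\le\varepsilon$ by (4), and $|\mu_2-\varrho\tau|\le\varepsilon$. Hence $0<\mu_1<\mu_2$ and

$$\Lambda:=\frac{2\mu_2}{\mu_2-\mu_1}\le\frac{8\varrho}{\varrho-1}.$$

Let $\psi_1$ and $\psi_2$ be unit eigenvectors of $\overline{W\circ M}$ and $\bar E$, with eigenvalues $\mu_1$ and $\mu_2$. These two dilations have orthogonal ranges. Thus $\bar E\psi_1=0$ and $\overline{W\circ M}\,\psi_2=0$, and so

$$\|(\bar Y_\Omega-\mu_kI)\psi_k\|_2\le\varepsilon,\qquad k=1,2.$$

Let $P$ be the dilation of $\hat M_{(q)}$ and let $\zeta=\sigma_q(Y_\Omega)$. In a suitable eigenbasis of $\bar Y_\Omega$, the matrix $P$ keeps some eigenvalues, all of modulus at least $\zeta$, and sets to zero the others, all of modulus at most $\zeta$. There are two cases.

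- If $\zeta\ge(\mu_1+\mu_2)/2$, every kept eigenvalue $x$ satisfies $|x|\le\Lambda|x-\mu_1|$. Hence $\|P\psi_1\|_2\le\Lambda\varepsilon$, and $\|(P-\overline{W\circ M})\psi_1\|_2\ge\mu_1-\Lambda\varepsilon$.
- If $\zeta<(\mu_1+\mu_2)/2$, every discarded eigenvalue $x$ satisfies $|x|\le\Lambda|x-\mu_2|$. Hence $\|(\bar Y_\Omega-P)\psi_2\|_2\le\Lambda\varepsilon$, and $\|(P-\overline{W\circ M})\psi_2\|_2\ge\mu_2-\varepsilon-\Lambda\varepsilon$.

In both cases $\|\hat M_{(q)}-W\circ M\|\ge\tau-(2+\Lambda)\varepsilon$. The event we used does not depend on $q$, so (b) follows. □

### 4.4 Proof of Theorem 2.4

By the definition of $T$, we have $\tau_T<2C_0\eta/g$. If $T=0$, the error is at most $w\gamma=\tau_0$, and both claims follow. Assume that $T\ge1$.

We compare the iterates with a reference sequence that has the same singular vectors as $M$. Put $z_l=ws_l$ and $n_{0,l}=z_l$, and define

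$$n_{t,l}=\begin{cases}z_l&\text{if }z_l\le\tau_t,\\[2pt]\dfrac{\tau_t+\theta n_{t-1,l}}{1+\theta}&\text{if }z_l>\tau_t.\end{cases}$$

In the second case, call $l$ *active* at stage $t$. We claim that

$$\min(z_l,\tau_t)\le n_{t,l}\le\min\big(z_l,(1+2\theta)\tau_t\big). \tag{5}$$

This is clear for $t=0$ and for inactive $l$. For active $l$, induction and $\theta\le1/4$ give $\tau_t\le n_{t-1,l}\le\min(z_l,3\tau_t)$. This implies (5), and also $n_{t,l}<z_l$. Set

$$N_t=\frac1w\sum_ln_{t,l}\,u_lv_l^T,\qquad B_t=W\circ(M-N_t),\qquad k_t=\#\{l:z_l>\tau_t/2\}.$$

Note that $B_0=0$.

We regard (1) as a program in the variable $B=W\circ X$. Let $\Phi_t$ be the map that sends $W\circ X_{t-1}$ to $W\circ X_t$. It is the proximal map of a convex function, so it is nonexpansive in Frobenius norm [18].

**Lemma 4.4.** *With high probability,*

$$\|\Phi_t(B_{t-1})-B_t\|_F\le C\sqrt{k_t}\,\eta/g\quad(1\le t\le T),\qquad\|W\circ N_T\|_F\le\Big(\sum_ln_{T,l}^2\Big)^{1/2}+C\eta.$$

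Because each $\Phi_t$ is nonexpansive, the errors of the stages only add:

$$\|W\circ X_t-B_t\|_F\le\|W\circ X_{t-1}-B_{t-1}\|_F+C\sqrt{k_t}\,\eta/g .$$

Summing over $t$ and using (5), we find

$$\|W\circ(\hat M-M)\|_F\le\frac{C\eta}g\Big(1+\sum_{t=1}^T\sqrt{k_t}\Big)+\frac32\Big(\sum_l\min(z_l,\tau_T)^2\Big)^{1/2}. \tag{6}$$

For (a), insert $k_t\le r$ and $T\le\log_2\nu$, and bound the last sum by $r\tau_T^2$.

For (b), we have $\sum_lz_l\le w\alpha$, since $\|M\|_*\le\sqrt{d_1d_2}\|M\|_{\max}$. Thus $k_t\le2w\alpha/\tau_t$, and summing a geometric series gives $\sum_t\sqrt{k_t}\le C\sqrt{w\alpha/\tau_T}$. The last sum in (6) is at most $\tau_Tw\alpha$. Since $\tau_T\asymp\eta/g$ and $\tau_T\le w\alpha$, claim (b) follows.

It remains to prove Lemma 4.4. We need a bound on polar factors that does not depend on the condition number. It is a form of a result of Li [23], and we include a proof. The *polar factor* of a matrix is obtained by replacing its nonzero singular values with $1$.

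**Lemma 4.5.** *Let $U,V$ have $q$ columns, with $\|U^TU-I\|,\|V^TV-I\|\le\xi\le1/2$. For every positive diagonal matrix $J$, the polar factor $O$ of $UJV^T$ satisfies $\|O-UV^T\|_F\le9\sqrt q\,\xi$.*

*Proof of Lemma 4.4.* Fix $t$ and write $\tau=\tau_t$. The matrix $N_t$ is the permuted copy of a fixed matrix $N_t^\circ$.

*Boundedness.* Since $0\le n_{t,l}\le z_l$, the rows and columns of $N_t$ are no longer than those of $M$. The sums $\sum_ls_l^2u_l(i)^2$ and $\sum_ls_l^2v_l(j)^2$ are the mean squares of a row and a column of $M$, so they are at most $\gamma^2$. By Cauchy–Schwarz,

$$|(M-N_t)_{ij}|\le\sum_{l\text{ active}}s_l|u_l(i)v_l(j)|\le\frac w\tau\sum_ls_l^2|u_l(i)v_l(j)|\le\frac{w\gamma^2}\tau.$$

As $\tau\le w\gamma$, this gives $\|N_t\|_\infty\le2w\gamma^2/\tau$.

The entries of $wa_1=\mathbf 1_\Omega b_1$ and $wb_1=\mathbf 1_\Omega^Ta_1$ are at most $\nu$. So both $\mathbf 1_\Omega$ and $W$ have rows and columns of norm at most $\nu$, and entries at most $\nu^2/w$. Since $\tau\ge\gamma\nu\sqrt{\log d}$, both

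$$K=\frac{\mathbf 1_\Omega\otimes N_t^\circ}{\sqrt{d_1d_2}}\qquad\text{and}\qquad\frac{W\otimes N_t^\circ}{\sqrt{d_1d_2}}$$

are $2\gamma\nu$-bounded. Lemma 4.1, applied to the second matrix with $t=T$, gives the bound on $\|W\circ N_T\|_F$.

*Splitting the residual.* The singular values of $K$ are $\omega_hn_{t,l}/w$. Apply Lemma 4.3 to the terms with $h=1$ and $l$ active. There are $q\le k_t$ of these, and their singular values are at least $\tau$ by (5). The singular values of $K_2$ are of two kinds. Those with $h=1$ equal $z_l\le\tau$. Those with $h\ge2$ are at most

$$(1-g)(1+2\theta)\tau\le(1-g/2)\tau.$$

Thus $\|K_2\|\le\tau$ and $\varepsilon\le C\eta\le g\tau/2$. It follows that at most $k_t$ singular values of $E$ exceed $\tau$, each by at most $\varepsilon$. Clipping them at $\tau$, we write

$$E=\tau\Gamma+E',\qquad\|\Gamma\|\le1,\quad U^T\Gamma=0,\quad\Gamma V=0,\quad\|E'\|_F\le\sqrt{k_t}\,\varepsilon .$$

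The columns of $U$ and $V$ are $a_1\circ u_l$ and $b_1\circ v_l$, for active $l$. For such $l$ we have $n_{t,l}=\tau+\theta(n_{t-1,l}-n_{t,l})$, whereas $n_{t-1,l}=n_{t,l}$ for inactive $l$. Hence $U\Sigma V^T=\tau UV^T+\theta(B_t-B_{t-1})$, and

$$\mathbf 1_\Omega\circ N_t+Z_\Omega=\tau UV^T+\theta(B_t-B_{t-1})+\tau\Gamma+E'+\Delta. \tag{7}$$

*A small subgradient.* We have $B_t=UJV^T$, where $J=\operatorname{diag}(z_l-n_{t,l})_{l\text{ active}}$ is positive. If $O$ is the polar factor of $B_t$, then $O+\Gamma$ is a subgradient of the nuclear norm at $B_t$. The gradient of the first term of (1) with respect to $B$ is $\mathbf 1_\Omega\circ(X-Y)$. At $B=B_t$, this is minus the left side of (7). Therefore the objective defining $\Phi_t(B_{t-1})$ has the subgradient

$$\tau(O-UV^T)-E'-\Delta$$

at $B_t$. By (4) and Lemma 4.5, its Frobenius norm is at most $C\sqrt{k_t}\,\eta$. The objective is $\theta$-strongly convex, so its minimizer lies within $C\sqrt{k_t}\,\eta/\theta$ of $B_t$. A union bound over $t$ completes the proof. □

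*Proof of Lemma 4.5.* Write $U=U_0G$ and $V=V_0H$, where $G=(U^TU)^{1/2}$ and $H=(V^TV)^{1/2}$. Both $G$ and $H$ are within $\xi$ of $I$ in operator norm, and their inverses are within $2\xi$. Let $GJH=PQ$, with $P$ positive definite and $Q$ orthogonal. Then $O-UV^T=U_0(Q-GH)V_0^T$.

The factorization and its transpose give $PQH^{-1}=GJ$ and $PG^{-1}=QHJ$. Subtracting, we obtain

$$P(Q-I+E_1)+(Q-I+E_2)J=0,$$

where $E_1=Q(H^{-1}-I)-(G^{-1}-I)$ and $E_2=Q(H-I)-(G-I)$. Use an eigenbasis of $P$ on the left and the standard basis on the right. Each entry of $I-Q$ is then a convex combination of the corresponding entries of $E_1$ and $E_2$. Thus

$$\|Q-I\|_F\le\|E_1\|_F+\|E_2\|_F\le6\sqrt q\,\xi.$$

Since $\|I-GH\|_F\le3\sqrt q\,\xi$, the lemma follows. □
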